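# Learning the Covariance of Cubature and Quadrature Kalman Filters: Sharp Limits for Inverse Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse filter lets a target infer what an adversary's tracker believes about it. The inverses of the cubature, quadrature and cubature-quadrature Kalman filters (CKF, QKF, CQKF) estimate the mean of this belief and obtain its covariance by rerunning the tracker's recursion. We ask how well that covariance can be learned by any method, even from noiseless access to the tracker's estimates. For $n$-dimensional systems within Lipschitz distance $\varepsilon$ of a detectable linear model, the answer depends on one number: $D=n\varepsilon^2$ for CKF and CQKF, and $D=n\varepsilon^4/m$ for the $m$-point QKF. The minimax steady-state squared error is zero for small $D$ and of exact order $D$ for large $D$. A clipped covariance recursion attains this rate. Moreover, every positive integration rule with fewer than $e^{cn\varepsilon^2}$ points has nonzero error. The lower bounds come from stable filters whose covariances evolve chaotically.

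## I. Introduction

In inverse cognition, an *attacker* tracks a *defender* with a Bayesian filter, and the defender tries to reconstruct the attacker's posterior [1]. For a Gaussian filter, this posterior consists of a mean and a covariance. The covariance matters because it sets the gain, and hence the attacker's response to the defender's next move.

Inverse filters are available for the Kalman filter (KF) [1], the extended KF (EKF) [2] and the unscented KF [3]. Singh, Mishra and Chattopadhyay [4] constructed them for CKF [5], QKF [6] and CQKF [7]; see also the thesis [8]. The filters of [4] replace the attacker's covariance by a *replica*, computed by running the attacker's covariance recursion along the defender's own estimates. The stability analysis in [4] does not bound the error of this step. It is also unclear whether a better method could remove that error, or whether the integration rule matters.

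For KF, the replica is justified by the contraction property of Riccati maps [9]. A cubature recursion is not a Riccati map, because its points move with the covariance. The mean-square bounds of [10] and the near-linear analysis of ensemble filters in [11] address the accuracy of the forward filter. Irregular Kalman recursions have been found for parameters that correspond to no stochastic system [12], and aperiodic unscented gains for chaotic signals [13]. We know of no earlier lower bound on learning a filter's covariance.

**Contributions:** We determine the minimax error of learning the covariance, up to constants, for all three filters of [4].

- The replica of [4] converges when $D$ is small. A clipped version is order-optimal when $D$ is large.
- For large $D$, we construct a system on which every estimator fails for almost every initial covariance in a natural family. The state dynamics are linear and stable, and the forward filter has bounded error. The loss carries over to predicting the attacker's next estimate.
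- No positive rule avoids the obstruction with fewer than exponentially many points.

The lower bound uses the principle that chaotic orbits cannot be recovered from Gaussian noise [14], together with an almost-every-parameter argument in the style of Rissanen [15].

Section II formulates the problem, and Section III defines the clipped replica. Section IV states the main theorem and proves its upper bound. Section V proves the lower bounds, and Section VI concludes.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Lipschitz constants of matrix maps refer to $\|\cdot\|_F$. The lower Cholesky factor of $A$ is $\sqrt A$, and $\mathcal P_\kappa=\{A:\kappa^{-1}I\preceq A\preceq\kappa I\}$. Relative entropy is $\mathrm{KL}$, and $W_p$ is the Wasserstein distance. Positive constants $c,C$ may change between lines and depend only on the parameter $\kappa$ below.

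## II. System Model

The defender's state $x_k\in\mathbb R^n$ and the attacker's observation obey
$$x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_k)+v_k,$$
with independent noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$. The dimension of $y_k$ is arbitrary.

A *rule* is a random vector $\xi$ with values $\xi_1,\dots,\xi_N$, positive weights $\omega_i$, mean zero and identity covariance. Its moments carry the subscript $\xi$. The rules of CKF and of CQKF of any order are symmetric and supported on the coordinate axes. For QKF, the coordinates of $\xi$ are independent with the $m$-point Gauss–Hermite law, $m\ge2$.

The forward filter computes
$$\hat x_{k+1|k}=\mathbb E_\xi f(\hat x_k+\sqrt{\Sigma_k}\xi),\qquad P_{k+1}=\mathrm{Cov}_\xi f(\hat x_k+\sqrt{\Sigma_k}\xi)+Q.$$
With $\mathsf x=\hat x_{k+1|k}+\sqrt{P_{k+1}}\xi$ and $\Sigma^y=\mathrm{Cov}_\xi h(\mathsf x)+R$, it then sets $K_{k+1}=\mathrm{Cov}_\xi(\mathsf x,h(\mathsf x))(\Sigma^y)^{-1}$ and
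$$\hat x_{k+1}=\hat x_{k+1|k}+K_{k+1}(y_{k+1}-\mathbb E_\xi h(\mathsf x)),\qquad \Sigma_{k+1}=P_{k+1}-K_{k+1}\Sigma^yK_{k+1}^T.$$
We take $x_0=\hat x_0=0$ and use the following conditions, with $\kappa\ge2$.

**C1.** $f(x)=Fx+\phi(x)$ and $h(x)=Hx+\eta(x)$, where $\phi$ and $\eta$ are $\varepsilon$-Lipschitz.

**C2.** $\|F\|,\|H\|\le\kappa$ and $Q,R\in\mathcal P_\kappa$. There are $\Pi\in\mathcal P_\kappa$ and $K_0$ with $\|K_0\|\le\kappa$ such that $A_0=(I-K_0H)F$ satisfies $A_0\Pi A_0^T\preceq(1-\kappa^{-1})\Pi$.

**C3.** Almost surely, $\Sigma_k,P_{k+1}\in\mathcal P_\kappa$ for all $k\ge0$.

Every detectable linear model with $Q,R\succ0$ satisfies C2 for some $\kappa$. Condition C3 is a covariance bound of the kind assumed in [4, Proposition 1].

The defender knows the system and the rule, but not $\Sigma_0$. An *estimator* $\hat\Sigma_k$ is any function of $(x_j,\hat x_j)_{j\le k}$ and independent auxiliary randomness. Lower bounds therefore also apply to the defender of [4], who sees only noisy functions of $\hat x_j$.

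**Definition 1 (Covariance risk).** The risk of a rule is
$$\mathcal R=\sup_{\text{systems}}\ \inf_{\hat\Sigma}\ \sup_{\Sigma_0}\ \limsup_{k\to\infty}\frac1k\sum_{j=1}^k\mathbb E\|\hat\Sigma_j-\Sigma_j\|_F^2 .$$
The suprema run over systems satisfying C1–C2 and initial covariances satisfying C3. An empty supremum is zero.

## III. Clipped Covariance Replica

Let $\Xi$ have columns $\sqrt{\omega_i}\,\xi_i$, so that $\Xi\Xi^T=I$. For a map $\varphi$, let $U_\varphi(z,\Sigma)$ have columns
$$\sqrt{\omega_i}\,\big(\varphi(z+\sqrt\Sigma\xi_i)-\mathbb E_\xi\varphi(z+\sqrt\Sigma\xi)\big).$$
Write $[U]_\tau$ for $U$ with its singular values capped at $\tau$. Define $\Phi_\tau(z,\Sigma)$ as follows.

*Time update:*
$$z^-=\mathbb E_\xi f(z+\sqrt\Sigma\xi),\qquad Z=F\sqrt\Sigma\,\Xi+[U_\phi(z,\Sigma)]_\tau,\qquad P=ZZ^T+Q.$$

*Measurement update:* With $X=\sqrt P\,\Xi$ and $Y=HX+[U_\eta(z^-,P)]_\tau$,
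$$\Phi_\tau(z,\Sigma)=P-XY^T(YY^T+R)^{-1}YX^T=X(I+Y^TR^{-1}Y)^{-1}X^T.\tag{1}$$

The attacker's recursion is $\Sigma_{k+1}=\Phi_\infty(\hat x_k,\Sigma_k)$. Given estimates $z_k$ of $\hat x_k$, the *clipped replica* is
$$\Sigma^*_{k+1}=\Phi_\tau(z_k,\Sigma_k^*),\qquad \Sigma_0^*\in\mathcal P_\kappa .$$
The choice $\tau=\infty$ gives the replica of [4].

**Remark 1 (Dimension-free regularity).** We use three facts repeatedly.

1. Clipping is the Frobenius projection onto the convex set $\{\|U\|\le\tau\}$, so it is 1-Lipschitz.
2. Since $\mathbb E_\xi|A\xi|^2=\|A\|_F^2$, both $U_\varphi(z,\Sigma)$ and $\mathbb E_\xi\varphi(z+\sqrt\Sigma\xi)$ are $\mathrm{Lip}(\varphi)$-Lipschitz in each of $z$ and $\sqrt\Sigma$.
3. Let $\mathrm{low}(B)$ be the strictly lower triangular part of $B$ plus half its diagonal. Differentiating $LL^T=\Sigma$, with $L=\sqrt\Sigma$, gives
$$\dot L=L\,\mathrm{low}(L^{-1}\dot\Sigma L^{-T}).\tag{2}$$
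Thus $\sqrt\Sigma$ is $\kappa^{3/2}$-Lipschitz on $\mathcal P_\kappa$.

## IV. Performance Analyses

Set
$$D=\begin{cases}n\varepsilon^2&\text{for CKF and for CQKF of any order},\\ n\varepsilon^4/m&\text{for the $m$-point QKF}.\end{cases}$$

**Theorem 1.** *There is an absolute constant $\kappa_0$ such that, for every $\kappa\ge\kappa_0$ and $0<\varepsilon\le c$, the following hold.*

*(i) For CKF, CQKF and QKF,*
$$\mathcal R=0\ \text{ if } D\le c,\qquad cD\le\mathcal R\le CD\ \text{ if } D\ge C.$$

*(ii) For every rule with $N$ points, $\mathcal R\ge c$ if $n\varepsilon^2\ge C\log N$.*

We prove the upper bounds in this section. The lower bounds follow from Theorem 3.

### A. Stability of the replica

**Proposition 1.** *Assume C1–C2. There are $\tau,\lambda\in(0,1)$, depending only on $\kappa$, and a convex set $\mathcal S$ with $\mathcal P_\kappa\subset\mathcal S\subset\mathcal P_C$, such that for $\varepsilon\le\tau$:*

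- *each map $\Phi_\tau(z,\cdot)$ sends $\mathcal S$ into itself;*
- *any composition of $k$ such maps is $C\lambda^k$-Lipschitz on $\mathcal S$;*
- *$\Phi_\tau(\cdot,\Sigma)$ is $C\varepsilon$-Lipschitz for $\Sigma\in\mathcal S$.*

*Proof.* For a gain $K$, put $J(K)=(X-KY)(X-KY)^T+KRK^T$. With $K_*=XY^T(YY^T+R)^{-1}$,
$$J(K)=\Phi_\tau+(K-K_*)(YY^T+R)(K-K_*)^T.\tag{3}$$
Expand $J(K)=A_K\Sigma A_K^T+W_K+B_K$, where $A_K=(I-KH)F$ and
$$W_K=(I-KH)Q(I-KH)^T+KRK^T\succeq(Q^{-1}+H^TR^{-1}H)^{-1}\succeq2\sigma I,$$
with $2\sigma=(\kappa+\kappa^3)^{-1}$. The remainder $B_K$ is a fixed sum of products, each containing a clipped factor.

Let $M=\kappa^2(1+\|W_{K_0}\|)$ and $\mathcal S=\{\Sigma:\sigma I\preceq\Sigma\preceq M\Pi\}$. Suppose $\varepsilon\le\tau\le1$. On $\mathcal S$, Remark 1 shows that $Z,P,X,Y,K_*$ have spectral norm at most $C$ and are $C$-Lipschitz in $\Sigma$. The clipped factors have norm at most $\tau$ and are $C\varepsilon$-Lipschitz. Hence, for a fixed gain of norm at most $C$, the matrix $B_K$ has norm at most $C\tau$ and is $C\tau$-Lipschitz. These constants do not depend on $\tau$.

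For small $\tau$, (3) now gives
$$A_{K_*}\Sigma A_{K_*}^T+\sigma I\preceq\Phi_\tau\preceq J(K_0)\preceq(1-\kappa^{-1})M\Pi+(1+\|W_{K_0}\|)I\preceq M\Pi .$$
So $\mathcal S$ is invariant, and $\|\Phi_\tau^{-1/2}A_{K_*}\Sigma^{1/2}\|^2\le1-\sigma/(M\kappa)$.

Let $\Sigma$ move along a Lipschitz path. The last term of (3) is quadratic, so we may differentiate with the gain frozen. Almost everywhere,
$$\dot\Phi_\tau=A_{K_*}\dot\Sigma A_{K_*}^T+\dot B_K\big|_{K=K_*}.$$
In the metric $|\dot\Sigma|_\Sigma=\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F$ used in [9], this yields
$$|\dot\Phi_\tau|_{\Phi_\tau}\le\Big(1-\frac{\sigma}{M\kappa}+C\tau\Big)|\dot\Sigma|_\Sigma\le\lambda|\dot\Sigma|_\Sigma$$
for small $\tau$. The metric is equivalent to $\|\cdot\|_F$ on $\mathcal S$. Iterating and integrating along a segment proves the second claim. The third follows from Remark 1, because $z$ enters (1) only through $U_\phi$ and $U_\eta$. ∎

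The cost of clipping depends on the rule through a vector version of the spread constant of [16].

**Definition 2 (Spread).** Let $s_d$ be the supremum of $\operatorname{tr}\mathrm{Cov}_\xi\varphi(\xi)$ over 1-Lipschitz maps $\varphi:\mathbb R^n\to\mathbb R^d$, with $s_0=0$. Put
$$\Delta=\sup_{d\ge0}\,(\kappa\varepsilon^2s_d-\tau^2d).$$

**Theorem 2.** *Assume C1–C3 and $\varepsilon\le\tau$. For any sequence $z_k$, almost surely,*
$$\|\Sigma_k^*-\Sigma_k\|_F\le C\lambda^k\|\Sigma_0^*-\Sigma_0\|_F+C\varepsilon\sum_{j<k}\lambda^{k-1-j}|z_j-\hat x_j|+C\sqrt\Delta.\tag{4}$$
*If $\varepsilon^2s_1\le c$, clipping is never active. Then (4) holds for the replica of [4] without the last term, and C3 can be replaced by $\Sigma_0\in\mathcal P_\kappa$.*

*Proof.* Let $U$ be $U_\phi$ or $U_\eta$ at a covariance in $\mathcal P_\kappa$. Suppose exactly $d$ of its singular values $\sigma_i$ exceed $\tau$. Projecting onto the corresponding left singular vectors gives $\sum_{i\le d}\sigma_i^2\le\kappa\varepsilon^2s_d$. Therefore
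$$\|U-[U]_\tau\|_F^2=\sum_{i\le d}(\sigma_i-\tau)^2\le\sum_{i\le d}(\sigma_i^2-\tau^2)\le\Delta .$$

Consider one step of the attacker, and first clip only $U_\eta$. The map $A\mapsto(I+A^TA)^{-1}$ is 1-Lipschitz. This follows from the resolvent identity, the formula $B^TB-A^TA=(B-A)^TB+A^T(B-A)$, and $\|A(I+A^TA)^{-1}\|\le1/2$. By (1), the output changes by at most $C\sqrt\Delta$.

Next clip $U_\phi$ as well. Both versions of $Z$ have norm at most $C$, the unclipped one by C3. So $P$ changes by at most $C\sqrt\Delta$, and the clipped measurement update is $C$-Lipschitz in $P$. Together with Proposition 1, this gives
$$\|\Sigma_{j+1}-\Phi_\tau(z_j,\Sigma_j)\|_F\le C\sqrt\Delta+C\varepsilon|z_j-\hat x_j|.$$
Both matrices on the left lie in $\mathcal S$. Telescoping and applying Proposition 1 gives (4).

For the last claim, $\|U_\phi\|^2$ and $\|U_\eta\|^2$ are at most $C\varepsilon^2s_1\le\tau^2$ when $\Sigma\in\mathcal S$. Hence $\Phi_\tau=\Phi_\infty$ on $\mathcal S$. ∎

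### B. Spread of the integration rules

**Proposition 2.** *Every rule has $s_d\le n$. The $m$-point QKF rule has $s_d\le C(d+\sqrt{nd/m})$.*

*Proof.* The first claim follows from $\mathbb E_\xi|\varphi(\xi)-\varphi(0)|^2\le n$. We prove the second in three steps.

*Step 1: node spacing.* Let $\nu$ be the Gauss–Hermite law, with nodes $\zeta_1<\dots<\zeta_m$. These are the zeros of a solution of $y''+(m+\frac12-t^2/4)y=0$. The Jacobi matrix gives $|\zeta_j|\le2\sqrt{m-1}$. The coefficient $m+\frac12-t^2/4$ therefore lies in $[\frac32,m+\frac12]$ on $[\zeta_1,\zeta_m]$, and is at least $3m/4$ for $|t|\le\sqrt m$. By Sturm comparison, each gap adjacent to $\zeta_j$ satisfies
$$\frac2{\sqrt m}\le\text{gap}\le\min\Big\{3,\ \frac{9(1+|\zeta_j|)}{\sqrt m}\Big\}.\tag{5}$$
For the last bound, the gap is below $4/\sqrt m$ if $|\zeta_j|+3\le\sqrt m$. Otherwise the bound 3 suffices.

Let $q$ be the nondecreasing map sending $\mathcal N(0,1)$ to $\nu$. The Chebyshev–Markov–Stieltjes inequalities [17, §3.41] state that, for $G\sim\mathcal N(0,1)$,
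$$\nu((-\infty,\zeta_j))<\Pr(G\le\zeta_j)<\nu((-\infty,\zeta_j]).$$
Thus $q(\zeta_j)=\zeta_j$. If $\bar t$ is the projection of $t$ onto $[\zeta_1,\zeta_m]$, then (5) gives
$$|q(t)-\bar t|\le9(1+|q(t)|)/\sqrt m,\qquad|q(t)|\le|t|+3.\tag{6}$$

*Step 2: a transport inequality.* Let $\nu'\ll\nu$ and $\mathcal H=\mathrm{KL}(\nu'\|\nu)$. Let $G'$ have density $(d\nu'/d\nu)\circ q$ relative to $\mathcal N(0,1)$, and couple it monotonically with $G$. Its relative entropy is $\mathcal H$, so Talagrand's inequality [18] gives $\mathbb E|G-G'|^2\le2\mathcal H$.

The variables $\zeta=q(G)$ and $\zeta'=q(G')$ couple $\nu$ and $\nu'$ monotonically. By (6),
$$|\zeta-\zeta'|\le|G-G'|+9(2+|\zeta|+|\zeta'|)/\sqrt m .$$
The function $\chi(t)=t+t|t|$ satisfies $|\chi(t)-\chi(t')|\ge\frac12|t-t'|(2+|t|+|t'|)$. Multiplying the last display by $|\zeta-\zeta'|$ and using $ab\le(a^2+b^2)/2$, we get
$$|\zeta-\zeta'|^2\le|G-G'|^2+36\,|\chi(\zeta)-\chi(\zeta')|/\sqrt m .$$

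Monotone couplings are optimal for $W_1$. By duality, $\mathbb E|\chi(\zeta)-\chi(\zeta')|$ is at most the supremum of $\mathbb E_{\nu'}g-\mathbb E_\nu g$ over $|g|\le|\chi|$. We bound this as in [19]. By (6), $\mathbb E_\nu e^{c|\chi|}\le C$, so $\log\mathbb E_\nu e^{s(g-\mathbb E_\nu g)}\le Cs^2$ for $0<s\le c$. The variational formula for entropy then gives $\mathbb E_{\nu'}g-\mathbb E_\nu g\le\mathcal H/s+Cs$. Optimizing over $s$, we conclude that
$$W_2^2(\nu',\nu)\le C(\mathcal H+\sqrt{\mathcal H/m}).$$

Now couple the $n$ coordinates successively, following Marton's method [20]. The chain rule for entropy and Cauchy–Schwarz give, for every $\mu'$,
$$W_2^2(\mu',\nu^{\otimes n})\le\Theta\big(\mathrm{KL}(\mu'\|\nu^{\otimes n})\big),\qquad\Theta(t)=C(t+\sqrt{nt/m}).\tag{7}$$

*Step 3: spread.* Let $\varphi$ be scalar and 1-Lipschitz, with median zero. Applying (7) to the rule conditioned on $\{\varphi\le0\}$ gives $\mathbb E_\xi\varphi_+^2\le\Theta(\log2)$. The same holds for $\varphi_-$, so $s_1\le2\Theta(\log2)$.

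Now let $\varphi$ be $\mathbb R^d$-valued, 1-Lipschitz and centered. Take a $\frac12$-net of the unit sphere with at most $5^d$ elements. Partition the points according to which net vector $a$ maximizes $a^T\varphi$, and let $\pi_a$ be the cell probabilities. On cell $a$ we have $|\varphi|\le2a^T\varphi$. Applying (7) to each cell and using the concavity of $\Theta$,
$$\mathbb E_\xi|\varphi|^2\le8s_1+8\sum_a\pi_a\Theta(\log(1/\pi_a))\le8s_1+8\Theta(d\log5).\qquad∎$$

*Proof of the upper bounds in Theorem 1.* Taking $z_k=\hat x_k$ in (4) gives $\mathcal R\le C\Delta$. For CKF and CQKF, $\Delta\le(\kappa D-\tau^2)_+$. For QKF with $\varepsilon\le c$,
$$\Delta\le\sup_{d\ge1}\big(C\sqrt{Dd}-\tau^2d/2\big)_+ .$$
In each case $\Delta\le CD$, and $\Delta=0$ when $D\le c$. For small $\varepsilon$ and $D$ we also have $\varepsilon^2s_1\le c$, so the unclipped replica suffices. ∎

**Remark 2 (Comparison with EKF).** For EKF, replace $U_\varphi$ by $\nabla\varphi(z)\sqrt\Sigma\,\Xi$ and $z^-$ by $f(z)$. The invariance and contraction arguments of Proposition 1 then need no clipping. As expected from [9], the risk of EKF is zero for $\varepsilon\le c$ in every dimension.

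## V. Worst-Case Systems

We first build a system in dimension $\ell\ge4$ and then take direct sums. Here $\varepsilon\le1$, all constants are absolute, and $\rho\in(0,\frac12)$ is a small constant fixed in Proposition 4.

### A. Directions that a rule cannot see

Consider the sensor that discards the largest and smallest of $\ell$ coordinates and averages the rest. It vanishes on the coordinate axes, hence at every point of the CKF and CQKF rules. Yet, after scaling by $\sqrt\ell$, it differs from the linear sensor $\ell^{-1/2}\sum_ix_i$ by a $\sqrt{2/(\ell-2)}$-Lipschitz function. Other rules have similar defects.

Call coordinates $\lfloor\ell/2\rfloor$ and $\lfloor\ell/2\rfloor+1$ the *middle* coordinates. A unit vector is *flat* if its middle entries are zero and its other entries are $\pm(\ell-2)^{-1/2}$.

**Definition 3 (Blind rule).** A rule on $\mathbb R^\ell$ is *blind* if there are a flat $u$ and an odd function $\psi:\mathbb R^\ell\to\mathbb R$ with
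$$\mathrm{Lip}(\psi)\le\rho^4\varepsilon,\qquad\mathbb E_\xi(\psi(\xi)-u^T\xi)^2\le\rho^8 .$$

**Proposition 3.** *A rule is blind in each of these cases:*

*(a) its points lie on the coordinate axes and $\ell\varepsilon^2\ge C$;*

*(b) it is the $m$-point QKF rule and $\ell\varepsilon^4\ge Cm$;*

*(c) it has $N$ points and $\ell\varepsilon^2\ge C\log N$.*

*Proof.* It suffices to define an odd $\psi$ on the points and their negatives. The odd part of its McShane extension then has the same Lipschitz constant. Let $\delta$ be a difference of two such points.

(a) Take $\psi(x)=u^Tx$ for any flat $u$. Since $\delta$ has at most two nonzero entries, $|u^T\delta|\le\sqrt{2/(\ell-2)}\,|\delta|$.

(b) Take any flat $u$, and let $\psi(x)$ be $u^Tx$ truncated to $[-a,a]$, with $a=2\rho^{-4}$. The squared error is at most $\mathbb E_\xi(u^T\xi)^4/a^2\le3/a^2\le\rho^8$. By (5), every nonzero entry of $\delta$ has size at least $2/\sqrt m$. So the increment of $\psi$ is at most
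$$\min\Big\{2a,\ \tfrac12\sqrt{\tfrac m{\ell-2}}\,|\delta|^2\Big\}\le\sqrt a\,\Big(\frac m{\ell-2}\Big)^{1/4}|\delta|.$$

(c) Choose the signs of $u$ at random. There are fewer than $2N^2$ pairs of points. Hoeffding's inequality and a union bound give a choice with $|u^T\delta|\le2\sqrt{\log(2N)/(\ell-2)}\,|\delta|$ for all of them. Take $\psi(x)=u^Tx$. ∎

### B. A stable filter with a chaotic covariance

Fix a blind rule. Let $E\in\mathbb R^{\ell\times2}$ hold the two middle basis vectors, and let $e=(1,0)^T$. Split $u=u_-+u_+$ into its parts before and after the middle, and set
$$b=\frac{u_+}{|u_+|^2}-\frac{u_-}{|u_-|^2},\qquad V=\rho E+\rho^2be^T .$$
Then $u^Tb=0$ and $|b|^2\le5$. Let $\Lambda$ be the orthogonal projector that annihilates exactly the span of $b$ and the columns of $E$. The system is
$$\begin{gathered}f(x)=Fx,\qquad F=VE^T,\qquad Q=I-\tfrac12VV^T,\\ h(x)=\binom{h_1(x)}{x},\qquad h_1(x)=\frac{2}{\rho^3}\big(\psi(\Lambda x)-u^Tx\big),\qquad R=\operatorname{diag}(\rho,\rho^{-1}I).\end{gathered}\tag{8}$$
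The function $h_1$ is odd and is invariant under translations along $b$ and the columns of $E$.

We track the $2\times2$ submatrix $S_k=E^T\Sigma_kE$. For symmetric $S$, let $p(S)=(I-2S)e$, with polar angle $\theta(S)$. Define
$$\mathcal D=\{S:\tfrac12\le|p(S)|\le2,\ |S_{22}|\le2\},\qquad\Gamma(\theta)=I-\binom{\cos\theta}{\sin\theta}\binom{\cos\theta}{\sin\theta}^T .$$
A perfect measurement in direction $\theta$ turns the covariance $I$ into $\Gamma(\theta)$, and
$$p(\Gamma(\theta))=(\cos2\theta,\sin2\theta)^T.\tag{9}$$
System (8) makes the filter believe that it measures direction $\theta(S_k)$. The angle therefore roughly doubles at every step.

Let $\mathcal U=\{\Sigma_0:\|\Sigma_0-I\|<\frac14\}$, and note that $S_0\in\mathcal D$ for $\Sigma_0\in\mathcal U$. By a *circle* we mean a curve $S_0(t)$ in $\mathcal D$ with $|p|$ and $S_{22}$ fixed and $\theta=t$.

**Proposition 4.** *For a sufficiently small absolute $\rho$, the following hold.*

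*(a) There is a Lipschitz map $T:\mathcal D\to\mathcal D$ such that $S_{k+1}=T(S_k)$ for all $\Sigma_0\in\mathcal U$ and all observations.*

*(b) Along any circle, continuous lifts $\theta_k(t)$ of $\theta(T^kS_0(t))$ satisfy $\frac32\dot\theta_k\le\dot\theta_{k+1}\le3\dot\theta_k$ almost everywhere.*

*(c) For $\Sigma_0\in\mathcal U$, conditions C1–C3 hold with an absolute $\kappa_0$. The error $\tilde x_k=x_k-\hat x_k$ satisfies $\mathbb E|\tilde x_k|^2\le C\ell$ and $\mathbb E|E^T\tilde x_k|^4\le C$.*

*Proof.* Write $O(\rho^j)$ for a function of $S\in\mathcal D$ whose size and Lipschitz constant are at most $C\rho^j$, with $C$ independent of $\rho$. Matrices are measured in $\|\cdot\|_F$ and functions of $\xi$ in $L^2$.

(a) Let $S=S_k$, $B=S-\frac12I$ and $y=EBe$. The predicted covariance is
$$P=I+VBV^T=I+\rho^2EBE^T+\rho^3(by^T+yb^T)+O(\rho^4).$$
By (2), $\sqrt P=I+\mathrm{low}(P-I)+O(\rho^4)$.

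Since $u$ vanishes on the middle coordinates, $\mathrm{low}(EBE^T)^Tu=0$. Splitting $b$ in the same way as $u$, we have $\mathrm{low}(by^T+yb^T)=b_+y^T+yb_-^T$. As $b_+^Tu=1$ and $y^Tu=0$,
$$\sqrt P^{\,T}u=u+\rho^3y+O(\rho^4).\tag{10}$$

Blindness and $\|\Lambda\sqrt P-I\|_F\le3$ give $\psi(\Lambda\sqrt P\xi)=u^T\xi+O(\rho^4)$. The predicted mean $F\hat x_k$ lies in the range of $V$, so it does not affect $h_1$. The values of $h_1$ at the filter's points are therefore
$$g_S:=h_1(\sqrt P\xi)=p(S)^TE^T\xi+O(\rho).$$
Using $|\mathrm{Cov}_\xi(\xi,g)|\le\|g\|_{L^2}$, we obtain
$$\gamma:=\mathrm{Cov}_\xi(\sqrt P\xi,g_S)=Ep(S)+O(\rho),\qquad\beta:=\mathrm{Var}_\xi\,g_S+\rho=|p(S)|^2+O(\rho).$$

The measurement update is a linear regression, so it can be carried out on the two sensors in turn. This gives the new covariance $\Sigma^+=\Sigma_{k+1}$ and the gain:
$$\Sigma'=P-\frac{\gamma\gamma^T}\beta,\qquad\Sigma^+=\Sigma'(I+\rho\Sigma')^{-1},\qquad K(S)=\Big[(I-\rho\Sigma^+)\frac\gamma\beta,\ \ \rho\Sigma^+\Big].\tag{11}$$
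All three depend only on $S$. The difference $\Sigma^+-\Sigma'$ has spectral norm and Lipschitz constant at most $C\rho$. Hence
$$T(S):=E^T\Sigma^+E=\Gamma(\theta(S))+O(\rho).\tag{12}$$
By (9), $T$ maps $\mathcal D$ into itself for small $\rho$.

(b) Write $S_k(t)=T^kS_0(t)$. We show by induction that $\|\dot S_k\|_F\le2\dot\theta_k$. This holds for $k=0$, where $\dot\theta_0=1$. If it holds at $k$, then (12) gives
$$\|\dot S_{k+1}-\Gamma'(\theta_k)\dot\theta_k\|_F\le C\rho\,\dot\theta_k .$$
The angle is a smooth function of $S$ near $\mathcal D$, so (9) yields $|\dot\theta_{k+1}-2\dot\theta_k|\le C\rho\,\dot\theta_k$. Since $\|\Gamma'\|_F=\sqrt2$, both the induction step and (b) follow for small $\rho$.

(c) Fix such a $\rho$, with $\|V\|\le\frac12$. Constants may depend on it from now on. Condition C1 holds because $2\rho^{-3}\mathrm{Lip}(\psi)\le\varepsilon$. Condition C2 holds with $K_0=0$ and $\Pi=I$. By Cauchy–Schwarz, $\gamma\gamma^T\preceq(\beta-\rho)P$. Hence $(\rho/\beta)P\preceq\Sigma'\preceq P$, and C3 follows.

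Since $h_1(x_{k+1})=h_1(w_k)$, the forward estimate obeys
$$\hat x_{k+1}=F\hat x_k+K(S_k)\left[\binom{h_1(w_k)-\mathbb E_\xi g_{S_k}}{w_k+F\tilde x_k}+v_{k+1}\right].\tag{13}$$
Thus $\tilde x_{k+1}=(I-\rho\Sigma_{k+1})VE^T\tilde x_k+\mathsf n_k$, where $\mathsf n_k$ is a function of $S_k,w_k,v_{k+1}$. As $h_1$ is odd and $C$-Lipschitz, Gaussian concentration gives $\mathbb Eh_1(w_k)^4\le C$. So every coordinate of $\mathsf n_k$ has fourth moment at most $C$. Both moment bounds now follow from $\|(I-\rho\Sigma_{k+1})V\|\le\frac12$. ∎

### C. Lower bound for every inverse filter

**Proposition 5.** *For system (8) and any estimators $\hat S_j$, Lebesgue-almost every $\Sigma_0\in\mathcal U$ satisfies*
$$\liminf_{k\to\infty}\frac1k\sum_{j=1}^k\mathbb E\|\hat S_j-S_j\|_F^2\ge c .$$

*Proof.* Replacing $\hat S_j$ by a nearest point of $\mathcal D$ at most doubles its error, so assume $\hat S_j\in\mathcal D$. The law of the data depends on $\Sigma_0$ only through $S_0$. By Fubini's theorem, it suffices to fix a circle and prove the claim for almost every $t\in[0,2\pi)$.

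Let $\mathbb P_t$ be the law, defined by (13), of the data up to time $k$ together with the auxiliary randomness. Let $r_k(t)$ be the average error in the statement. Call a time $j$ *bad* for $t$ if $\|\hat S_j-S_j(t)\|_F>1/20$. Let $\mathcal A_t$ be the event that at most $k/50$ of the times $1,\dots,k$ are bad.

*Step 1: one sequence of estimates tracks few orbits.* Fix the data, and divide the angles into seven equal arcs. To each $t$ for which $\mathcal A_t$ occurs, assign a code consisting of the arc of $t$, the set of bad times, and the arc of $\theta_j(t)$ at each bad time. The number of codes is at most
$$7\sum_{i\le k/50}\binom ki7^i\le7\cdot70^{k/50}\,(1.1)^k\le7\,(1.2)^k .$$

Suppose $t<t'$ have the same code. Then $\theta_j(t')-\theta_j(t)$ is within 1 of $2\pi\mathbb Z$ for all $0\le j\le k$. At a good time this holds because $\|S_j(t)-S_j(t')\|_F\le1/10$ and $|p|\ge1/2$.

By Proposition 4(b) and $3<2\pi-1$, induction shows that these differences all lie in $[0,1]$. Hence $t'-t\le(2/3)^k$. For every realization of the data, therefore,
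$$\mathrm{Leb}\{t:\mathcal A_t\text{ occurs}\}\le7\,(4/5)^k.\tag{14}$$

*Step 2: accurate estimates allow the data to be simulated.* Define a law $\mathbb Q$ by generating the states and auxiliary randomness as before, but using $\hat S_j$ in place of $S_j$ in (13), with $\hat S_0=I$. This law does not depend on $t$.

Given the past and $x_{j+1}$, the vector $\hat x_{j+1}$ is Gaussian under both laws. Its covariance is $K(S)RK(S)^T$, with $S=S_j$ or $S=\hat S_j$. By (11), this matrix lies in $\mathcal P_C$, since it dominates $\rho(\Sigma^+)^2$. For covariances $A,A'\in\mathcal P_C$,
$$\mathrm{KL}\big(\mathcal N(a,A)\|\mathcal N(a',A')\big)\le C\big(|a-a'|^2+\|A-A'\|_F^2\big).$$

The functions $K(S)$ and $\mathbb E_\xi g_S$ are $C$-Lipschitz and bounded in spectral norm, and $w_j$ is independent of the past. By (13), the expected relative entropy of step $j$ is thus at most
$$C\,\mathbb E_t\big[\|\hat S_j-S_j\|_F^2(1+|E^T\tilde x_j|^2)\big]\le C\big(\mathbb E_t\|\hat S_j-S_j\|_F^2\big)^{1/2}.$$
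Here we used Cauchy–Schwarz, Proposition 4(c) and the boundedness of $\mathcal D$. The chain rule gives
$$\mathrm{KL}(\mathbb P_t\|\mathbb Q)\le C+Ck\sqrt{r_k(t)}.\tag{15}$$

*Step 3: comparison.* Suppose $r_k(t)\le\delta\le1/40000$. The expected number of bad times is at most $k/100$, so $\mathbb P_t(\mathcal A_t)\ge1/2$. Data processing gives
$$\mathrm{KL}(\mathbb P_t\|\mathbb Q)\ge\mathbb P_t(\mathcal A_t)\log\frac1{\mathbb Q(\mathcal A_t)}-\log2 .$$
With (15), this yields $\mathbb Q(\mathcal A_t)\ge ce^{-Ck\sqrt\delta}$. On the other hand, (14) gives $\int\mathbb Q(\mathcal A_t)\,dt\le7(4/5)^k$. Therefore
$$\mathrm{Leb}\{t:r_k(t)\le\delta\}\le C\,(4/5)^ke^{Ck\sqrt\delta}.$$
This is summable in $k$ for a small absolute $\delta$, and the Borel–Cantelli lemma finishes the proof. ∎

**Theorem 3.** *Consider CKF, CQKF or QKF with $\varepsilon\le1$ and $D\ge C$. There are a system satisfying C1–C2 with $\kappa=\kappa_0$, and a partition of its coordinates into blocks, with the following properties. Let $\Sigma_0$ range over the block-diagonal matrices with $\|\Sigma_0-I\|<1/4$.*

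*(a) Condition C3 holds, and $\sup_k\mathbb E|x_k-\hat x_k|^2\le Cn$.*

*(b) For any estimators and almost every $\Sigma_0$,*
$$\liminf_{k\to\infty}\frac1k\sum_{j=1}^k\mathbb E\|\hat\Sigma_j-\Sigma_j\|_F^2\ge cD .$$

*(c) Consider any predictors of $\hat x_{k+1}$ from $(x_j,\hat x_j)_{j\le k}$ and $x_{k+1}$. For almost every $\Sigma_0$, their time-averaged excess mean-squared error over the best predictor that knows $\Sigma_0$ has lower limit at least $cD$.*

*For any rule with $N$ points and $n\varepsilon^2\ge C\log N$, the same holds with a single block and with $c$ in place of $cD$.*

*Proof.* By Proposition 3(a) or (b), we can split the coordinates into $d\ge cD$ consecutive blocks whose marginal rules are blind. Take the direct sum of the systems (8). It satisfies C1–C2 with the same $\varepsilon$ and $\kappa_0$.

The Cholesky factor of a block-diagonal matrix is block-diagonal. In each block, $\sqrt P\xi$ and $g_S$ are odd functions of that block's coordinates of $\xi$. Such functions are uncorrelated across blocks. For QKF this follows from independence. For CKF and CQKF, they have mean zero and their products vanish at every point. The forward filter therefore splits into $d$ independent filters, and Proposition 4 gives (a).

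For (b), fix the initial covariances of all blocks but one. The data of those blocks are then auxiliary randomness, so Proposition 5 applies to the remaining block. By Fubini's theorem, its conclusion holds for all blocks at almost every $\Sigma_0$. Summing over blocks gives (b), even for the submatrix $E^T\Sigma_jE$, where $E$ now collects the middle coordinates of all blocks.

For (c), the best informed predictor $\bar x_{k+1}$ is given blockwise by (13) with $v_{k+1}=0$. The excess error of a predictor $\check x_{k+1}$ is $\mathbb E|\check x_{k+1}-\bar x_{k+1}|^2$. Let $\mathbb E_w$ integrate over $w_k$ with the past fixed, and put $\omega=E^TQ^{-1}w_k$.

The vector $\omega$ is Gaussian with covariance at most $2I$, and $\mathbb E[w_k\omega^T]=E$. In each block $\Lambda E=0$ and $u^TE=0$, so $\omega$ is independent of every $h_1(w_k)$. By (11) and (13),
$$\mathbb E_w[\bar x_{k+1}\omega^T]=\rho\Sigma_{k+1}E .$$
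The defender can compute $\hat S_{k+1}=\rho^{-1}E^T\mathbb E_w[\check x_{k+1}\omega^T]$ from the past. Bessel's inequality gives
$$\|\hat S_{k+1}-E^T\Sigma_{k+1}E\|_F^2\le2\rho^{-2}\,\mathbb E_w|\check x_{k+1}-\bar x_{k+1}|^2 .$$
So (c) follows from the submatrix form of (b).

For a general rule, use Proposition 3(c) with $\ell=n$. ∎

This completes the proof of Theorem 1.

**Remark 3 (Choice of square root).** Theorem 1 also holds for the symmetric square root. Its derivative solves $L\dot L+\dot LL=\dot\Sigma$, which gives the same dimension-free bounds as (2). It also preserves block-diagonal structure. Only (10) needs a change.

Let the physical state be $L_0x$, where $L_0=\operatorname{diag}(l_i)$ has entries $3$, $1$ and $\frac13$ before, at and after the middle coordinates. In the coordinates $x$, the filter uses the factor $L_0^{-1}(L_0PL_0)^{1/2}$. This equals $I$ at $P=I$, where its derivative has entries $l_j\dot P_{ij}/(l_i+l_j)$. The term $\rho^3y$ in (10) becomes $(\frac34-\frac14)\rho^3y$. Doubling $b$ restores (10), and the remaining arguments are unchanged.

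## VI. Summary

We determined how well a defender can learn the covariance of a cubature or quadrature filter near a linear model. The tolerable nonlinearity is of order $n^{-1/2}$ for CKF and CQKF, and of order $(m/n)^{1/4}$ for QKF when $m\le cn$. Extra radial points in CQKF thus do not change the order, while extra Gauss–Hermite points do. Below these levels, the replica of [4] converges exponentially when fed the attacker's estimates. Above them, every method incurs a persistent worst-case error of order $D$, and the clipped replica attains that order.

The results concern rules with positive weights. The constants are large and were not optimized, so they do not locate the transition for a particular low-dimensional tracker.

## References

[1] V. Krishnamurthy and M. Rangaswamy, "How to calibrate your adversary's capabilities? Inverse filtering for counter-autonomous systems," *IEEE Trans. Signal Process.*, vol. 67, pp. 6511–6525, 2019.

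[2] H. Singh, A. Chattopadhyay, and K. V. Mishra, "Inverse extended Kalman filter – Part I: Fundamentals," *IEEE Trans. Signal Process.*, vol. 71, pp. 2936–2951, 2023.

[3] H. Singh, K. V. Mishra, and A. Chattopadhyay, "Inverse unscented Kalman filter," arXiv:2304.01698.

[4] H. Singh, K. V. Mishra, and A. Chattopadhyay, "Inverse cubature and quadrature Kalman filters," arXiv:2303.10322.

[5] I. Arasaratnam and S. Haykin, "Cubature Kalman filters," *IEEE Trans. Autom. Control*, vol. 54, pp. 1254–1269, 2009.

[6] K. Ito and K. Xiong, "Gaussian filters for nonlinear filtering problems," *IEEE Trans. Autom. Control*, vol. 45, pp. 910–927, 2000.

[7] S. Bhaumik and Swati, "Cubature quadrature Kalman filter," *IET Signal Process.*, vol. 7, pp. 533–541, 2013.

[8] H. Singh, "Inverse stochastic filtering for inverse cognition in counter-adversarial systems," Ph.D. thesis, IIT Delhi, arXiv:2609.05915.

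[9] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, pp. 942–959, 1993.

[10] T. Karvonen, S. Bonnabel, E. Moulines, and S. Särkkä, "On stability of a class of filters for non-linear stochastic systems," arXiv:1809.05667.

[11] E. Calvello, P. Monmarché, A. M. Stuart, and U. Vaes, "Accuracy of the ensemble Kalman filter in the near-linear setting," arXiv:2409.09800.

[12] C. I. Byrnes, A. Lindquist, and T. McGregor, "Predictability and unpredictability in Kalman filtering," *IEEE Trans. Autom. Control*, vol. 36, no. 5, 1991.

[13] J. Feng, H. Fan, and C. K. Tse, "Convergence analysis of the unscented Kalman filter for filtering noisy chaotic signals," in *Proc. IEEE ISCAS*, 2007, pp. 1681–1684.

[14] S. P. Lalley and A. B. Nobel, "Denoising deterministic time series," arXiv:nlin/0604052.

[15] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, pp. 629–636, 1984.

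[16] N. Alon, R. Boppana, and J. Spencer, "An asymptotic isoperimetric inequality," *Geom. Funct. Anal.*, vol. 8, pp. 411–436, 1998.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.

[19] F. Bolley and C. Villani, "Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities," *Ann. Fac. Sci. Toulouse Math.*, vol. 14, pp. 331–352, 2005.

[20] N. Gozlan and C. Léonard, "Transport inequalities. A survey," arXiv:1003.3852.
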